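\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cpl}{\mathrm{Cpl}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\VSB}{V_{\mathrm{SB}}^\beta}
\newcommand{\CSB}{C_{\mathrm{SB}}^\beta}
\newcommand{\VE}{V_{\mathrm{EOT}}}

\begin{document}
\pagestyle{plain}

\title{A direct approach to the Schr\"odinger--Bass bridge}
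\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Hasenbichler, Pammer and Thonhauser on the Schr\"odinger--Bass problem. For every $\beta>0$ and all marginals with finite second moments, the dynamic, weak transport, variational and dual formulations have the same value and essentially unique optimizers, and the optimal semimartingale is an explicit transform of a F\"ollmer process.

We maximize the dual functional directly. Compactness comes from Jensen's inequality, one variation yields the Schr\"odinger--Bass system, and an identity for the duality gap gives optimality and uniqueness. No duality, dual attainment or stability theorem of classical or weak optimal transport is used.
\end{abstract}

\maketitle

\section{Introduction}

In semimartingale transport one looks for the cheapest It\^o process with given initial and terminal laws; see Mikami and Thieullen~\cite{MT} and Tan and Touzi~\cite{TT}. Two cases have particularly explicit solutions. Quadratic control of the drift leads to the Schr\"odinger bridge~\cite{Fo,Leo}, and quadratic control of the volatility of a martingale leads to stretched Brownian motion and Bass martingales~\cite{BBHK}. This note concerns the problem in which both controls are present.

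\subsection{The Schr\"odinger--Bass problem}
Fix $\beta>0$ and $\mu,\nu\in\cP_2(\Rd)$. A process $X$ on a filtered probability space is \emph{admissible} if $X_0\sim\mu$, $X_1\sim\nu$ and $\rmd X_t=a_t\,\rmd t+b_t\,\rmd B_t$, with a $d$-dimensional Brownian motion $B$ and progressively measurable $a,b$. The problem, due to Alouadi et al.~\cite{A1,A2}, is
\begin{equation}\label{SB}\tag{SB$\beta$}
 \VSB(\mu,\nu):=\inf_{X\text{ admissible}}J(X),\qquad
 J(X):=\E\int_0^1\Bigl(\frac12|a_t|^2+\frac\beta2|b_t-I_d|_{\rm HS}^2\Bigr)\rmd t .
\end{equation}

\subsection{Main results}
Hasenbichler, Pammer and Thonhauser~\cite[Theorem~3.1]{HPT} identified \eqref{SB} with three static problems. Write $q_\beta:=\frac\beta2|\cdot|^2$, $W_\beta:=\frac\beta2\mathcal W_2^2$, and
\[
 \CSB(x,\eta):=\VSB(\delta_x,\eta),\qquad
 \VE(\alpha,\rho):=\inf_{\kappa\in\Cpl(\alpha,\rho)}\int H(\kappa_y\,|\,\gamma_y)\,\alpha(\rmd y).
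\]
With $\mathcal T_1^\beta[f]:=-\log\bigl(\exp(-q_\beta\Box(-f))*\gamma\bigr)$, the three problems are
\begin{gather}
 \inf_{\pi\in\Cpl(\mu,\nu)}\int\CSB(x,\pi_x)\,\mu(\rmd x),\label{SBw}\tag{SB$\beta$w}\\
 \sup_{\alpha\in\cP_2(\Rd)}\ \inf_{\rho\in\cP_2(\Rd)}\bigl\{-W_\beta(\mu,\alpha)+\VE(\alpha,\rho)+W_\beta(\rho,\nu)\bigr\},\label{SBv}\tag{SB$\beta$v}\\
 \sup_{\substack{f\in L^1(\nu),\\ \beta\text{-semiconcave}}}\cD[f],\qquad
 \cD[f]:=\int f\,\rmd\nu-\int q_\beta\Box\bigl(-\mathcal T_1^\beta[f]\bigr)\,\rmd\mu.\label{SBd}\tag{SB$\beta$d}
\end{gather}
The first is a weak transport problem in the sense of Gozlan et al.~\cite{GRST}. The theorem says that its cost is continuous and convex in the measure, that the four values agree, and that the optimizers exist, are unique and can all be read off from the dual one. We restate it as Theorem~\ref{thm:main} and prove it under the same hypotheses, using only basic convex analysis and stochastic calculus.

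\subsection{The Schr\"odinger--Bass system}\label{sec:system}
To a Borel function $f:\Rd\to[-\infty,\infty)$ with $f\not\equiv-\infty$ we attach
\begin{equation}\label{eq:objects}
\begin{gathered}
 v:=q_1-\tfrac1\beta f,\qquad g_1:=e^{-q_\beta\Box(-f)}=e^{\beta v^*-q_\beta},\qquad g_t:=g_1*\gamma_{0;1-t},\\
 \varphi:=q_\beta\Box\log g_0,\qquad u:=q_1-\tfrac1\beta\varphi,\qquad
 \chi_y(\rmd z):=\frac{g_1(z)}{g_0(y)}\,\gamma_y(\rmd z),
\end{gathered}
\end{equation}
where $\chi_y$ is defined when $g_0(y)<\infty$. Thus $\mathcal T_1^\beta[f]=-\log g_0$ and $\cD[f]=\int f\,\rmd\nu-\int\varphi\,\rmd\mu$. We call $f$ a \emph{potential} if $g_0\not\equiv+\infty$. For any other $f\in L^1(\nu)$ we have $\cD[f]=-\infty$.

For a potential, $\nabla u$ exists everywhere, $g_0\circ\nabla u$ is finite and $\nabla v^*$ exists almost everywhere (Lemma~\ref{lem:apriori}). A \emph{chain} of $f$ is a quadruple of random vectors with
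\[
 X_0\sim\mu,\qquad Y_0=\nabla u(X_0),\qquad \Law(Y_1\,|\,X_0)=\chi_{Y_0},\qquad X_1=\nabla v^*(Y_1).
\]
Its law is determined by $f$ and $\mu$. Given $X_0=x$, the law of $X_1$ is $\pi^f_x:=(\nabla v^*)_\#\chi_{\nabla u(x)}$. We say that $f$ solves the \emph{Schr\"odinger--Bass system} for $(\mu,\nu)$ if
\begin{gather}
 X_1\sim\nu,\label{S1}\tag{S1}\\
 \E[X_1-X_0\,|\,X_0]=\beta(X_0-Y_0).\label{S2}\tag{S2}
\end{gather}
The definition of a chain and \eqref{S1} are the marginal relations listed in \cite[Theorem~3.1]{HPT}. Condition \eqref{S2} expresses the initial condition $X_0=Y_0+\frac1\beta\nabla\log g_0(Y_0)$ of \cite[Section~1.3]{HPT} without differentiating $g_0$. This matters because, for heavy-tailed $\nu$, the function $g_0$ can be finite at one point only (Example~\ref{ex:heavy}).

Our proof has three steps.
\begin{enumerate}[leftmargin=*]
\item Jensen's inequality bounds $g_1$ on all of $\Rd$ in terms of a single value of $g_0$. Along a maximizing sequence for $\cD$, the convex functions $v^*$ are therefore locally bounded, and Fatou's lemma gives a maximizer.
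\item We perturb $f$ and the starting point $Y_0$ \emph{at the same time}. Moving $Y_0$ alone may make $g_0(Y_0)$ infinite, but a simultaneous quadratic perturbation of $f$ prevents this. The resulting inequality contains both \eqref{S1} and \eqref{S2}.
\item The gap $J(X)-\cD[f]$ is a sum of two nonnegative terms. A solution of the system yields a process for which both vanish, and their vanishing determines the law of the process. The claims about \eqref{SBv} and \eqref{SBw} then follow by direct comparison.
\end{enumerate}

\subsection{Related literature}
We know of two earlier treatments. The proof in \cite{HPT} develops infimal convolution and deconvolution of general weak transport problems. It relies on the duality~\cite{BBP}, dual attainment~\cite{BPRS} and stability~\cite{BJMP} theorems of weak transport, and on measurable selection. It also uses a maximizing sequence, but passes to the limit in $u$ and recovers $f$ from that theory. Passing to the limit in $v^*$ and computing the first variation makes the theory unnecessary for this theorem. We do not discuss the other results of \cite{HPT}, such as the convergence of their algorithm.

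Independently, Henry-Labord\`ere et al.~\cite{HLMPT} prove duality for all $\beta>0$ by means of the Fenchel--Moreau theorem, measurable selection and the Hamilton--Jacobi--Bellman equation. As here, they obtain a dual maximizer first and the optimal process afterwards. That part of their theorem assumes $\beta>1$ on the unit time interval.

Several ingredients below are borrowed, although all are proved here. Obtaining a transport map from the Euler--Lagrange equation of a dual problem is Gangbo's approach to Brenier's theorem~\cite{Ga}. For exponential functionals of a Legendre transform, this method underlies the work on moment measures by Berman and Berndtsson~\cite{BB} and by Cordero-Erausquin and Klartag~\cite{CK}; Lemma~\ref{lem:ibp} parallels \cite[Lemmas~4 and~5]{CK}. The representation of the bridge through F\"ollmer's process~\cite{Fo} appears in \cite{A1,HLMPT,HPT}. From \cite{HPT} we also take the convexity argument in Lemma~\ref{lem:apriori}(ii) and the comparison of $X$ with a process of the same drift and unit volatility. The translation argument in Lemma~\ref{lem:saddle} is a conditional version of their computation of the cost. Lemma~\ref{lem:super} is the usual estimate behind the variational formula of Bou\'e and Dupuis~\cite{BD}; see also~\cite{Leh}.

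\subsection{Organization of the paper}
Section~\ref{sec:dual} solves the Schr\"odinger--Bass system by maximizing $\cD$. Section~\ref{sec:SB} states the main theorem and derives it from this solution. Appendix~\ref{sec:aux} contains two routine computations.

\subsection{Notation}
\begin{itemize}[leftmargin=*,itemsep=0.25em]
\item $\cP_2(\Rd)$ is the set of probability measures with finite second moment, with the Wasserstein metric $\mathcal W_2$. We write $\bar\eta$ for the mean of $\eta$, $\Cpl$ for sets of couplings, $(\pi_x)_x$ for the disintegration of $\pi$ given the first coordinate, and $H$ for relative entropy. A \emph{standard weak transport cost} is a lower semicontinuous function on $\Rd\times\cP_2(\Rd)$ that is bounded below, convex in the measure and not identically $+\infty$.

\item $\gamma_{y;t}$ is the law $\mathcal N(y,tI_d)$ or its density, $\gamma_y:=\gamma_{y;1}$ and $\gamma:=\gamma_0$. Further, $(h\Box k)(x):=\inf_y\{h(x-y)+k(y)\}$, $v^*(z):=\sup_x\{x\cdot z-v(x)\}$, and
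\[
 \theta:=\frac1{1+\beta}.
\]

\item Elements of $L^1(\nu)$ are $\nu$-integrable Borel functions $\Rd\to[-\infty,\infty)$, defined everywhere. The value $-\infty$ is already needed for $\nu=\delta_0$, where \eqref{S1} forces $f=-\infty$ off the origin. We call $f$ \emph{$\beta$-semiconcave} if $v$ is convex and lower semicontinuous. Indices on $f$ are passed on to the objects in \eqref{eq:objects}. The Fenchel--Young gap $G(x,z):=v(x)+v^*(z)-x\cdot z\ge0$ satisfies
\begin{equation}\label{eq:G}
 \beta G(x,z)=q_\beta(x-z)-f(x)+\log g_1(z).
\end{equation}

\item We use the following facts from \cite{Ro,RW}. Finite convex functions on $\Rd$ are locally Lipschitz and a.e.\ differentiable. A locally uniformly bounded sequence of them has a locally uniformly convergent subsequence. If $v$ is proper, convex and lower semicontinuous, then $v^{**}=v$, and $G(\nabla v^*(z),z)=0$ wherever $v^*$ is differentiable. If $v$ is also strongly convex, then $v^*$ is finite and has a Lipschitz gradient.

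\item Filtrations satisfy the usual conditions. Besides the formulas of It\^o and Girsanov, we use that martingales have continuous versions in the augmented filtration generated by a Brownian motion and an independent initial variable~\cite{KS}.
\end{itemize}

\section{The dual problem}\label{sec:dual}

\subsection{Structural properties of potentials}
Substituting $z=w+\theta y$ and using
\[
 q_\beta(w+\theta y)+q_1(w+\theta y-y)=q_\beta(w)+q_1(w)+\theta q_\beta(y),
\]
we obtain, for every $f$ as in Section~\ref{sec:system} and every $y\in\Rd$,
\begin{equation}\label{eq:shift}
 \log g_0(y)+\theta q_\beta(y)=\log\int e^{\beta v^*(w+\theta y)-q_\beta(w)}\,\gamma(\rmd w).
\end{equation}

\begin{lemma}[A priori bounds]\label{lem:apriori}
Let $f$ be a potential.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $y,z\in\Rd$,
\begin{equation}\label{eq:jensen}
 \log g_1(z)\le\log g_0(y)+q_1(z-y)+\tfrac{\beta d}2 .
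\end{equation}
In particular, $v^*$ is finite, $|\log g_1|$ grows at most quadratically, and $g_t(y)$ is a smooth solution of $\partial_tg+\frac12\Delta g=0$ on $(0,1)\times\Rd$.
\item The function $u$ is convex with Lipschitz gradient, and
\begin{equation}\label{eq:phi}
 \varphi(x)=q_\beta\bigl(x-\nabla u(x)\bigr)+\log g_0\bigl(\nabla u(x)\bigr).
\end{equation}
In particular, $|\varphi|$ and $|\log g_0\circ\nabla u|$ grow at most quadratically.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $f\not\equiv-\infty$, the convex function $v^*$ has an affine minorant. Apply Jensen's inequality to
\[
 g_0(y)=e^{-q_1(z-y)}\int g_1(z+w)\,e^{-w\cdot(z-y)}\,\gamma(\rmd w)
\]
and then use the convexity of $v^*$. This gives
\[
 \log g_0(y)+q_1(z-y)\ge\int(\beta v^*-q_\beta)(z+w)\,\gamma(\rmd w)\ge\beta v^*(z)-q_\beta(z)-\tfrac{\beta d}2,
\]
which is \eqref{eq:jensen}. Choosing $y$ with $g_0(y)<\infty$, we get $g_1\le c\,e^{q_1(\cdot-y)}$. For $0<t<1$ the convolution $g_1*\gamma_{0;1-t}$ is thus finite and can be differentiated under the integral sign.

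(ii) The right-hand side of \eqref{eq:shift} is convex in $y$ by H\"older's inequality and lower semicontinuous by Fatou's lemma. Hence $q_1+\frac1\beta\log g_0$ is proper, lower semicontinuous and $(1-\theta)$-strongly convex. Expanding the square in the definition of $\varphi$ shows that $u$ is its conjugate, and \eqref{eq:phi} is the Fenchel--Young equality.
\end{proof}

\subsection{Dual attainment}

\begin{proposition}[Existence of a maximizer]\label{prop:exist}
The supremum of $\cD$ over $L^1(\nu)$ is attained by a $\beta$-semiconcave potential.
\end{proposition}

\begin{proof}
We have $\cD[0]=0$, and adding a constant to $f$ does not change $\cD[f]$. So there is a maximizing sequence of potentials $f_n$ with $\int f_n\,\rmd\nu=0$ and $\int\varphi_n\,\rmd\mu\le0$. The constants $c_0,c>0$ below do not depend on $n$.

\emph{Part 1: compactness.}
Integrating $v_n^*(z)\ge x\cdot z-v_n(x)$ against $\nu$ gives $v_n^*(z)\ge\bar\nu\cdot z-c$. By \eqref{eq:shift}, it follows that $\log g_0^n(y)\ge-\theta q_\beta(y)-c(1+|y|)$. Since $\theta<1$, \eqref{eq:phi} and Young's inequality yield
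\begin{equation}\label{eq:coercive}
 \varphi_n(x)\ge c_0|\nabla u_n(x)|^2-c\,(1+|x|^2).
\end{equation}
Thus $\int|\nabla u_n|^2\,\rmd\mu\le c$. Now take $y=\nabla u_n(x)$ in \eqref{eq:jensen}, note that $\log g_0^n(\nabla u_n(x))\le\varphi_n(x)$, and integrate against $\mu$. We obtain $\log g_1^n(z)\le|z|^2+c$.

The convex functions $v_n^*$ are therefore locally uniformly bounded. Along a subsequence they converge to a finite convex function $\psi$. Set $v:=\psi^*$ and $f:=q_\beta-\beta v$. Then $f$ is $\beta$-semiconcave, $v^*=\psi$, and $g_1^n\to g_1$ pointwise.

\emph{Part 2: semicontinuity.}
From $v_n(x)\ge x\cdot z-v_n^*(z)$ we get $\liminf_nv_n\ge v$. Moreover $v_n\ge-v_n^*(0)\ge-c$ and $v\ge-\psi(0)$. By Fatou's lemma, $f\in L^1(\nu)$ and $\int f\,\rmd\nu\ge0$.

Next, $\varphi(x)\le\liminf_n\varphi_n(x)$ for every $x$. Indeed, if the lower limit is finite, \eqref{eq:coercive} lets us realize it along a subsequence on which $y_n:=\nabla u_n(x)$ converges to some $y$. Fatou's lemma gives $g_0(y)\le\liminf_ng_0^n(y_n)$ along this subsequence, and the claim follows from \eqref{eq:phi}.

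Finally, Fatou's lemma with the minorant from \eqref{eq:coercive} gives
\[
 \int\varphi\,\rmd\mu\le\lim_n\int\varphi_n\,\rmd\mu=-\sup\cD\le0 .
\]
Hence $f$ is a potential and $\cD[f]\ge\sup\cD$.
\end{proof}

\subsection{First-order conditions}

\begin{proposition}[Euler--Lagrange equations]\label{prop:EL}
Every maximizer $f$ of $\cD$ over $L^1(\nu)$ solves the Schr\"odinger--Bass system.
\end{proposition}

\begin{proof}
Since $\cD[f]\ge0$, the function $f$ is a potential. Let $(X_0,Y_0,Y_1,X_1)$ be a chain of $f$. We consider pairs $(h,\xi)$ of two kinds:
\begin{enumerate}[label=(\alph*)]
\item $h\in C_b(\Rd)$ and $\xi=0$;
\item $h=q_1$ and $\xi$ is a bounded $\sigma(X_0)$-measurable random vector.
\end{enumerate}
In both cases $k(x):=\theta\xi\cdot x-h(x)$ is continuous in $x$ and bounded above by a deterministic constant $K$. For $\eps\in(0,1]$ put $f_\eps:=f-\eps\beta h\in L^1(\nu)$. Then $v_\eps=v+\eps h$, so
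\[
 v_\eps^*(z+\eps\theta\xi)=v^*(z)+\eps R_\eps(z),\qquad
 R_\eps(z):=\sup_x\bigl\{k(x)-\eps^{-1}G(x,z)\bigr\}\le K .
\]
Let $v^*$ be differentiable at $z$. For all $x,w\in\Rd$,
\[
 G(x,z)\ge x\cdot w-v^*(z+w)+v^*(z)=\bigl(x-\nabla v^*(z)\bigr)\cdot w-o(|w|),
\]
with a remainder that does not depend on $x$. Taking $w$ of small fixed length in the direction of $x-\nabla v^*(z)$, we see that $G(\cdot,z)$ is bounded away from zero outside each neighborhood of $\nabla v^*(z)$. As $Y_1$ has a density, it follows that
\begin{equation}\label{eq:limsup}
 \limsup_{\eps\downarrow0}R_\eps(Y_1)\le k(X_1)\quad\text{a.s.}
\end{equation}

Formula \eqref{eq:shift} for $f_\eps$ at the point $Y_0+\eps\xi$ reads
\[
 \log g_0^\eps(Y_0+\eps\xi)+\theta q_\beta(Y_0+\eps\xi)
 =\log g_0(Y_0)+\theta q_\beta(Y_0)+\log\int e^{\eps\beta R_\eps}\,\rmd\chi_{Y_0}.
\]
We test the infimum defining $\varphi_\eps(X_0)$ with this point. By \eqref{eq:phi} and $\log s\le s-1$,
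\[
 \varphi_\eps(X_0)-\varphi(X_0)\le-\eps\beta\,\xi\cdot\bigl(X_0-(1-\theta)Y_0\bigr)+\eps^2q_\beta(\xi)
 +\E\bigl[e^{\eps\beta R_\eps(Y_1)}-1\,\big|\,X_0\bigr].
\]
Insert this into
\[
 0\le\cD[f]-\cD[f_\eps]=\eps\beta\int h\,\rmd\nu+\E[\varphi_\eps(X_0)-\varphi(X_0)],
\]
divide by $\eps\beta$ and let $\eps\downarrow0$. The quotients $(e^{\eps\beta R_\eps}-1)/(\eps\beta)$ are at most $(e^{\beta K}-1)/\beta$. Hence \eqref{eq:limsup} and the reverse Fatou lemma give
\begin{equation}\label{eq:EL}
 0\le\int h\,\rmd\nu+\E\Bigl[\xi\cdot\bigl(\theta X_1+(1-\theta)Y_0-X_0\bigr)-h(X_1)\Bigr].
\end{equation}
Case (a), applied to $\pm h$, shows that $X_1\sim\nu$. In case (b) the two terms containing $h$ therefore cancel. Since $\xi$ is arbitrary, $\theta\,\E[X_1\,|\,X_0]+(1-\theta)Y_0=X_0$, which is \eqref{S2}.
\end{proof}

\begin{lemma}[Moments of a solution]\label{lem:moments}
If a potential solves the Schr\"odinger--Bass system, then its chain is square integrable and
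\begin{equation}\label{eq:means}
 \E[Y_1-Y_0\,|\,X_0]=\beta\,\E[X_1-Y_1\,|\,X_0]=\beta(X_0-Y_0).
\end{equation}
\end{lemma}

\begin{proof}
We have $X_0,Y_0,X_1\in L^2$ by Lemma~\ref{lem:apriori}(ii) and \eqref{S1}, and then $Y_1\in L^2$ by Lemma~\ref{lem:ibp}(ii). Since $\nabla\log g_1(Y_1)=\beta(X_1-Y_1)$, the first equality is Lemma~\ref{lem:ibp}(i) with $t=0$. Call the common value $m$. By \eqref{S2},
\[
 \bigl(1+\tfrac1\beta\bigr)m=\E[X_1-Y_0\,|\,X_0]=(1+\beta)(X_0-Y_0).\qedhere
\]
\end{proof}

\section{The Schr\"odinger--Bass problem}\label{sec:SB}

\begin{theorem}[Existence and uniqueness; {\cite[Theorem~3.1]{HPT}}]\label{thm:main}
Let $\beta>0$ and $\mu,\nu\in\cP_2(\Rd)$. The problems \eqref{SB}, \eqref{SBw}, \eqref{SBv} and \eqref{SBd} have the same finite value. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \eqref{SBd} has a maximizer $f^\circ$. It maximizes $\cD$ over all of $L^1(\nu)$, and in this class it is unique $\nu$-a.e.\ up to an additive constant. A $\beta$-semiconcave potential in $L^1(\nu)$ is a maximizer if and only if it solves the Schr\"odinger--Bass system.

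\item Let $u^\circ,v^\circ,g_t,\chi^\circ$ be attached to $f^\circ$ by \eqref{eq:objects}. Then \eqref{SB} has a minimizer $X^\circ$, unique in law, given by
\begin{align*}
 \rmd X^\circ_t&=\nabla\log g_t(Y^\circ_t)\,\rmd t+\bigl(I_d+\tfrac1\beta\nabla^2\log g_t(Y_t^\circ)\bigr)\rmd B_t,& X_0^\circ&\sim\mu,\\
 \rmd Y^\circ_t&=\nabla\log g_t(Y^\circ_t)\,\rmd t+\rmd B_t,& Y_0^\circ&=\nabla u^\circ(X_0^\circ).
\end{align*}

\item The supremum in \eqref{SBv} has a unique maximizer $\alpha^\circ$, and the corresponding infimum has a unique minimizer $\rho^\circ$. They satisfy
\[
 \alpha^\circ=(\nabla u^\circ)_\#\mu,\qquad\rho^\circ=\int\chi_y^\circ\,\alpha^\circ(\rmd y),\qquad\nu=\bigl(\nabla(v^\circ)^*\bigr)_\#\rho^\circ .
\]

\item $\CSB$ is a real-valued, continuous standard weak transport cost. It is strictly convex in $\eta$, at most $c\,(1+|x|^2+\int|z|^2\,\eta(\rmd z))$ for a constant $c$, and given by
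\begin{equation}\label{eq:cost}
 \CSB(x,\eta)=\min_{\rho\in\cP_2(\Rd)}\bigl\{H(\rho\,|\,\gamma_y)+W_\beta(\rho,\eta)\bigr\}-q_\beta(x-y),\quad y:=x+\frac{x-\bar\eta}\beta.
\end{equation}

\item \eqref{SBw} has the unique minimizer $\pi^\circ(\rmd x,\rmd z):=\mu(\rmd x)\,\pi_x^{f^\circ}(\rmd z)$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first two use the following notion. Let $f$ be a potential. Suppose that, under a probability measure $\QQ$, the variable $X_0\sim\mu$ is $\cF_0$-measurable and $Y$ is an $(\cF_t)$-Brownian motion started at $Y_0=\nabla u(X_0)$. Under the equivalent probability measure
\[
 \rmd\PP=\frac{g_1(Y_1)}{g_0(Y_0)}\,\rmd\QQ
\]
we call $Y$ a \emph{F\"ollmer process} of $f$. The $\PP$-law of $(X_0,Y)$ depends only on $f$ and $\mu$, and $(X_0,Y_0,Y_1,\nabla v^*(Y_1))$ is a chain of $f$. For $t<1$, Bayes' rule shows that the $\PP$-law of $Y_1$ given $\cF_t$ has density $g_1\gamma_{Y_t;1-t}/g_t(Y_t)$. So if $Y_1$ and $\nabla v^*(Y_1)$ are $\PP$-integrable, Lemma~\ref{lem:ibp}(i) gives
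\begin{equation}\label{eq:score}
 \E_\PP[\nabla\log g_1(Y_1)\,|\,\cF_t]=\nabla\log g_t(Y_t),\qquad0<t<1 .
\end{equation}

\begin{lemma}[The duality gap]\label{lem:gap}
Let $f\in L^1(\nu)$ be a potential and let $X$ be admissible with $J(X)<\infty$. Set
\[
 Y_t:=\nabla u(X_0)+\int_0^ta_s\,\rmd s+B_t,\qquad
 Z_t:=\exp\Bigl(-\int_0^ta_s\cdot\rmd B_s-\frac12\int_0^t|a_s|^2\,\rmd s\Bigr),
\]
and $N:=Z_1\,g_1(Y_1)/g_0(Y_0)$. Then
\begin{equation}\label{eq:gap}
 J(X)-\cD[f]=\E[-\log N]+\beta\,\E[G(X_1,Y_1)]\ge0 .
\end{equation}
If $J(X)=\cD[f]$, then $G(X_1,Y_1)=0$ a.s., $(X_0,Y_0,Y_1,X_1)$ is a chain of $f$, and the law of $X$ is determined by $f$ and $\mu$.
\end{lemma}

\begin{proof}
The process $X-Y=X_0-Y_0+\int(b-I_d)\,\rmd B$ is a square integrable martingale. By It\^o's isometry,
\[
 J(X)=\E[-\log Z_1]+\E[q_\beta(X_1-Y_1)]-\E[q_\beta(X_0-Y_0)].
\]
Rewriting the second term by \eqref{eq:G} and the third by \eqref{eq:phi} gives the identity in \eqref{eq:gap}. All terms are integrable by Lemma~\ref{lem:apriori}, since $Y_1\in L^2$. Lemma~\ref{lem:super} with $h=g_1$ gives $\E[N]\le1$, and so $\E[-\log N]\ge\E[1-N]\ge0$.

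Suppose that $J(X)=\cD[f]$. Then $N=1$ and $G(X_1,Y_1)=0$ a.s. For continuous $h:\Rd\to[0,1]$, Lemma~\ref{lem:super} applied to $hg_1$ gives
\[
 \E[h(Y_1)\,|\,\cF_0]=\E[Nh(Y_1)\,|\,\cF_0]\le\int h\,\rmd\chi_{Y_0}.
\]
The same holds for $1-h$, so $\Law(Y_1\,|\,\cF_0)=\chi_{Y_0}$. In particular $v^*$ is a.s.\ differentiable at $Y_1$. Since $G(X_1,Y_1)=0$ makes $X_1$ a subgradient there, $X_1=\nabla v^*(Y_1)$, and we have a chain.

Moreover $\E[Z_1\,|\,\cF_0]=\E[g_0(Y_0)/g_1(Y_1)\,|\,\cF_0]=1$. Girsanov's theorem for $\rmd\QQ:=Z_1\,\rmd\PP$, together with $N=1$, shows that $Y$ is a F\"ollmer process of $f$. The martingale $X-Y$ ends at $\frac1\beta\nabla\log g_1(Y_1)$, so \eqref{eq:score} gives $X_t=Y_t+\frac1\beta\nabla\log g_t(Y_t)$ for $0<t<1$. This determines the law of the continuous process $X$.
\end{proof}

\begin{lemma}[Construction of the bridge]\label{lem:bridge}
Let $f\in L^1(\nu)$ be a $\beta$-semiconcave potential that solves the Schr\"odinger--Bass system. Then there is an admissible $X$ with $J(X)=\cD[f]$ that satisfies the equations of Theorem~\ref{thm:main}(ii), with $f$ in place of $f^\circ$.
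\end{lemma}

\begin{proof}
Let $Y$ be a F\"ollmer process of $f$ in the augmented filtration generated by $X_0$ and $Y$, and put $X_1:=\nabla v^*(Y_1)\sim\nu$. All $\QQ$-martingales have continuous versions, and by Bayes' rule so do all $\PP$-martingales. By Lemma~\ref{lem:moments},
\[
 a_t:=\E_\PP[\beta(X_1-Y_1)\,|\,\cF_t],\qquad t\in[0,1],
\]
is a continuous square integrable martingale with $a_0=\beta(X_0-Y_0)$. Hence $X_t:=Y_t+\frac1\beta a_t$ is a continuous process with the given endpoints $X_0$ and $X_1$. By \eqref{eq:score}, $a_t=\nabla\log g_t(Y_t)$ for $0<t<1$.

We apply It\^o's formula on compact subintervals of $(0,1)$ and extend to $[0,1]$ by continuity. The density process $L_t=g_t(Y_t)/g_0(Y_0)$ of $\PP$ with respect to $\QQ$ satisfies $\rmd L_t=L_t\,a_t\cdot\rmd Y_t$. So $B_t:=Y_t-Y_0-\int_0^ta_s\,\rmd s$ is a $\PP$-Brownian motion, and $L_1=1/Z_1$ in the notation of Lemma~\ref{lem:gap}. Since $a$ is a $\PP$-martingale, the $\rmd t$-terms in its It\^o expansion vanish. Thus
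\[
 \rmd a_t=\nabla^2\log g_t(Y_t)\,\rmd B_t,\qquad
 \E_\PP\int_0^1|\nabla^2\log g_t(Y_t)|_{\rm HS}^2\,\rmd t=\E_\PP|a_1-a_0|^2<\infty .
\]
Therefore $X$ is admissible, has finite cost and satisfies the stated equations. In \eqref{eq:gap} we have $N=Z_1L_1=1$, and $G(X_1,Y_1)=0$ because $v$ is convex and lower semicontinuous.
\end{proof}

The third lemma treats \eqref{SBv}. Write $\Phi(\alpha,\rho):=-W_\beta(\mu,\alpha)+\VE(\alpha,\rho)+W_\beta(\rho,\nu)$.

\begin{lemma}[The variational problem]\label{lem:saddle}
Let $f$ be as in Lemma~\ref{lem:bridge}, and let $\alpha^\circ,\rho^\circ\in\cP_2(\Rd)$ be the laws of $Y_0,Y_1$ in a chain of $f$. For all $\alpha,\rho\in\cP_2(\Rd)$,
\begin{align}
 \Phi(\alpha^\circ,\rho)&\ge\cD[f]+H(\rho\,|\,\rho^\circ),\label{eq:lower}\\
 \inf_{\rho'\in\cP_2(\Rd)}\Phi(\alpha,\rho')&\le\cD[f]-(1-\theta)\,W_\beta(\alpha,\alpha^\circ).\label{eq:upper}
\end{align}
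Moreover, $\Phi(\alpha^\circ,\rho^\circ)=\cD[f]$.
\end{lemma}

\begin{proof}
For $\kappa\in\Cpl(\alpha^\circ,\rho)$, the definition of $\chi$, \eqref{eq:G} and \eqref{eq:phi} give, in this order,
\begin{align*}
 \int H(\kappa_y\,|\,\gamma_y)\,\alpha^\circ(\rmd y)&=\int H(\kappa_y\,|\,\chi_y)\,\alpha^\circ(\rmd y)+\int\log g_1\,\rmd\rho-\int\log g_0\,\rmd\alpha^\circ,\\
 W_\beta(\rho,\nu)&\ge\int f\,\rmd\nu-\int\log g_1\,\rmd\rho,\\
 -W_\beta(\mu,\alpha^\circ)&\ge-\E[q_\beta(X_0-Y_0)]=\int\log g_0\,\rmd\alpha^\circ-\int\varphi\,\rmd\mu .
\end{align*}
By joint convexity of relative entropy, $\int H(\kappa_y\,|\,\chi_y)\,\alpha^\circ(\rmd y)\ge H(\rho\,|\,\rho^\circ)$. Adding the three lines proves \eqref{eq:lower}.

For \eqref{eq:upper}, take $Y_0'\sim\alpha$ optimally coupled with $X_0$ and conditionally independent of $Y_1$ given $X_0$. Set $\xi:=Y_0'-Y_0$, $Y_1':=Y_1+\theta\xi$ and $\rho':=\Law(Y_1')$. We test $\VE(\alpha,\rho')$ with $\Law(Y_0',Y_1')$. Given $(X_0,Y_0')$, the law of $Y_1'$ is $\chi_{Y_0}$ translated by $\theta\xi$. Convexity and translation invariance of relative entropy give
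\begin{align*}
 \VE(\alpha,\rho')&\le\E\bigl[H(\chi_{Y_0}\,|\,\gamma_{Y_0+(1-\theta)\xi})\bigr]\\
 &=\E\Bigl[\log\frac{g_1(Y_1)}{g_0(Y_0)}-(1-\theta)\,\xi\cdot(Y_1-Y_0)+(1-\theta)^2q_1(\xi)\Bigr].
\end{align*}
The couplings $(Y_1',X_1)$ and $(X_0,Y_0')$ give
\begin{align*}
 W_\beta(\rho',\nu)&\le\E\bigl[q_\beta(X_1-Y_1)-\theta\beta\,\xi\cdot(X_1-Y_1)+\theta^2q_\beta(\xi)\bigr],\\
 -W_\beta(\mu,\alpha)&=\E\bigl[-q_\beta(X_0-Y_0)+\beta\,\xi\cdot(X_0-Y_0)-q_\beta(\xi)\bigr].
\end{align*}
Add the three estimates. The terms without $\xi$ sum to $\cD[f]$ by \eqref{eq:G}, \eqref{eq:phi} and $G(X_1,Y_1)=0$. The linear terms cancel by \eqref{eq:means}, after conditioning on $(X_0,Y_0')$. The quadratic terms sum to $-(1-\theta)\,\E[q_\beta(\xi)]\le-(1-\theta)W_\beta(\alpha,\alpha^\circ)$. This proves \eqref{eq:upper}.

For $\alpha=\alpha^\circ$ we have found $\rho'$ with $\Phi(\alpha^\circ,\rho')\le\cD[f]$. By \eqref{eq:lower}, $\rho'=\rho^\circ$ and equality holds.
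\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1: the dynamic and the dual problem.}
By Propositions~\ref{prop:exist} and~\ref{prop:EL}, some $\beta$-semiconcave potential $f^\circ$ maximizes $\cD$ over $L^1(\nu)$ and solves the system. Lemma~\ref{lem:bridge} provides $X^\circ$ and $Y^\circ$ with $J(X^\circ)=\cD[f^\circ]$. By Lemma~\ref{lem:gap}, $\VSB(\mu,\nu)=\cD[f^\circ]$ and every minimizer has the law of $X^\circ$. This proves (ii). Any other $\beta$-semiconcave solution $f\in L^1(\nu)$ of the system has $\cD[f]\ge\VSB(\mu,\nu)$ by Lemma~\ref{lem:bridge}, so it is a maximizer too.

Now let $f\in L^1(\nu)$ be any maximizer, and let $Y$ be the process that Lemma~\ref{lem:gap} attaches to $f$ and $X^\circ$. Then $(X_0^\circ,Y_0,Y_1,X_1^\circ)$ is a chain of $f$, and it satisfies \eqref{S2} by Proposition~\ref{prop:EL}. Since \eqref{S2} expresses $Y_0$ in terms of $X^\circ$ alone, $Y_0=Y_0^\circ$, and hence $Y=Y^\circ$. Consequently
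\[
 \nabla v^*(Y_1^\circ)=X_1^\circ=\nabla(v^\circ)^*(Y_1^\circ)\quad\text{a.s.}
\]
The law of $Y_1^\circ$ is equivalent to Lebesgue measure, so the locally Lipschitz function $v^*-(v^\circ)^*$ is constant. Both Fenchel--Young gaps vanish at $(X_1^\circ,Y_1^\circ)$, so $v-v^\circ$ is $\nu$-a.e.\ constant. This proves (i).

\emph{Part 2: the variational problem.}
Lemma~\ref{lem:saddle} for $f^\circ$ shows that \eqref{SBv} has the value $\cD[f^\circ]$. Together with \eqref{S1}, it gives (iii).

\emph{Part 3: the cost.}
Apply Parts 1 and 2 to the marginals $(\delta_x,\eta)$. By \eqref{S2}, the optimal $\alpha$ is $\delta_y$ with $y=x+(x-\bar\eta)/\beta$, which proves \eqref{eq:cost}. Testing with $\rho=\gamma_y$ gives the growth bound, and $\CSB\ge0$ by definition. The minimum in \eqref{eq:cost} is the value of
\[
 F:=\inf_{\rho\in\cP_2(\Rd)}\bigl\{H(\rho\,|\,\gamma)+W_\beta(\rho,\cdot)\bigr\}
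\]
at the translate of $\eta$ by $-y$. By the triangle inequality, $\sqrt F$ is $\sqrt{\beta/2}$-Lipschitz for $\mathcal W_2$. Hence $\CSB$ is continuous.

Lemma~\ref{lem:gap}, applied to an optimal process for $(\delta_x,\eta)$, shows that every potential $f\in L^1(\eta)$ satisfies
\begin{equation}\label{eq:support}
 \CSB(x,\eta)\ge\int f\,\rmd\eta-\varphi(x),\qquad\text{with equality only if }\eta=\pi_x^f .
\end{equation}
Let $\eta=\lambda\eta_0+(1-\lambda)\eta_1$ with $\eta_0\ne\eta_1$ and $0<\lambda<1$, and let $f$ be a dual maximizer for $(\delta_x,\eta)$. Then $f\in L^1(\eta_0)\cap L^1(\eta_1)$. Inequality \eqref{eq:support} is an equality for $\eta$ and is strict for at least one of $\eta_0,\eta_1$. Averaging gives strict convexity, and (iv) follows.

\emph{Part 4: the weak transport problem.}
Let $\pi\in\Cpl(\mu,\nu)$. For $\mu$-a.e.\ $x$ we have $\pi_x\in\cP_2(\Rd)$ and $f^\circ\in L^1(\pi_x)$. Integrating \eqref{eq:support} gives
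\[
 \int\CSB(x,\pi_x)\,\mu(\rmd x)\ge\cD[f^\circ],
\]
with equality only if $\pi=\pi^\circ$. Conversely, $\pi^\circ\in\Cpl(\mu,\nu)$ by \eqref{S1}. By \eqref{S2}, the potential $f^\circ$ solves the system for $(\delta_x,\pi_x^\circ)$ for $\mu$-a.e.\ $x$. Lemma~\ref{lem:bridge} then gives $\CSB(x,\pi^\circ_x)\le\int f^\circ\,\rmd\pi_x^\circ-\varphi^\circ(x)$, so $\pi^\circ$ attains the value $\cD[f^\circ]$. This proves (v) and the equality of all four values.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}[leftmargin=*]
\item The inner infimum in \eqref{SBv} is attained for every $\alpha$. It amounts to minimizing $H(\kappa\,|\,\alpha\otimes\gamma_\bullet)+W_\beta(\kappa^{(2)},\nu)$ over measures $\kappa$ with first marginal $\alpha$, where $\kappa^{(2)}$ is the second marginal and $\alpha\otimes\gamma_\bullet:=\alpha(\rmd y)\gamma_y(\rmd z)$. This functional is weakly lower semicontinuous and finite at $\alpha\otimes\gamma_\bullet$, and second moments are bounded on its sublevel sets.

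\item If $Y_0$ lies a.s.\ in the interior of $\{g_0<\infty\}$, then \eqref{S2} follows from \eqref{S1}. Indeed, minimality of $Y_0$ in the definition of $\varphi(X_0)$ then gives $\beta(X_0-Y_0)=\nabla\log g_0(Y_0)=\E[Y_1-Y_0\,|\,X_0]$, and the first equality in \eqref{eq:means} uses only \eqref{S1}.
\end{enumerate}
\end{remark}

In general, \eqref{S2} cannot be omitted from the characterization in Theorem~\ref{thm:main}(i).

\begin{example}[A heavy-tailed target]\label{ex:heavy}
Let $d=1$ and $g_1(z):=e^{z^2/2}(4+z^2)^{-2}$. Then $0\le(\log g_1)''\le2$, so $\psi:=q_1+\frac1\beta\log g_1$ is even and strongly convex, with Lipschitz derivative. The function $f:=q_\beta-\beta\psi^*$ is $\beta$-semiconcave, grows at most quadratically, and gives back $g_1$ through \eqref{eq:objects}. Here
\[
 g_0(y)=\gamma(y)\int\frac{e^{yz}}{(4+z^2)^2}\,\rmd z
\]
is finite only at $y=0$. Thus $Y_0=0$ whatever $\mu$ is, and $Y_1$ has density proportional to $(4+z^2)^{-2}$. Let $\nu\in\cP_2(\R)$ be the law of the centered variable $\psi'(Y_1)$. Then \eqref{S1} holds for every $\mu\in\cP_2(\R)$, while \eqref{S2} reads $-X_0=\beta X_0$. So $f$ is a dual maximizer for $(\mu,\nu)$ exactly when $\mu=\delta_0$.
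\end{example}

\appendix
\section{Auxiliary results}\label{sec:aux}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let $f$ be a potential, $t\in[0,1)$ and $g_t(y)<\infty$. Put $p:=g_1\gamma_{y;1-t}/g_t(y)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\int(|z|+|\nabla v^*(z)|)\,p(z)\,\rmd z<\infty$, then
\[
 \int\nabla\log g_1(z)\,p(z)\,\rmd z=\int\frac{z-y}{1-t}\,p(z)\,\rmd z .
\]
For $t>0$, the right-hand side equals $\nabla\log g_t(y)$.
\item If $t=0$, then $(1+\beta)\int|z|^2\,\chi_y(\rmd z)\le2d+|y|^2+\beta\int|\nabla v^*|^2\,\rmd\chi_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability density $p$ is locally Lipschitz. Almost everywhere,
\[
 \nabla p(z)=\Bigl(\nabla\log g_1(z)-\frac{z-y}{1-t}\Bigr)p(z),\qquad\nabla\log g_1(z)=\beta\bigl(\nabla v^*(z)-z\bigr).
\]
In (i), both $p$ and $\nabla p$ are integrable, so $\int\nabla p\,\rmd z=0$. The claim for $t>0$ follows by differentiating the Gaussian kernel in $g_t$.

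For (ii), let $\zeta_r(z):=(1-|z|/r)^+$. The vector field $\zeta_r(z)z$ is Lipschitz with compact support, and its divergence is at most $d$. Integration by parts gives
\[
 \int\zeta_r(z)\,z\cdot\bigl((1+\beta)z-y-\beta\nabla v^*(z)\bigr)\,p(z)\,\rmd z\le d .
\]
By Young's inequality, twice the scalar product is at least $(1+\beta)|z|^2-|y|^2-\beta|\nabla v^*(z)|^2$. Monotone convergence as $r\uparrow\infty$ finishes the proof.
\end{proof}

\begin{lemma}[A supermartingale bound]\label{lem:super}
Let $Y$ and $Z$ be as in Lemma~\ref{lem:gap}. For every continuous $h:\Rd\to[0,\infty)$,
\[
 \E[Z_1h(Y_1)\,|\,\cF_0]\le(h*\gamma)(Y_0).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $h$ is bounded. Let $h_t:=h*\gamma_{0;1-t}$. For $t<1$, It\^o's formula gives
\[
 \rmd\bigl(Z_th_t(Y_t)\bigr)=Z_t\bigl(\nabla h_t(Y_t)-h_t(Y_t)\,a_t\bigr)\cdot\rmd B_t .
\]
So $Z_th_t(Y_t)$ is a nonnegative local martingale on $[0,1)$ with bounded initial value, and hence a supermartingale. It tends to $Z_1h(Y_1)$ as $t\uparrow1$, and Fatou's lemma gives the claim.
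\end{proof}

\end{document}
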